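# Limits of Hypothesis Elimination in Kleene Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleene semirings (KS) are Kleene algebras (KA) in which $0$ need not annihilate. In KA, a Hoare hypothesis $a=0$ can be eliminated at linear cost, whatever other equations are assumed. Cohen proposed an elimination function for KS. We prove three limits on such results, for alphabets with a few letters that do not occur in $a$.

First, in any extension of KS that is sound for binary relations, a meaning-preserving elimination function for $bc=0$ can tolerate side hypotheses only if both annihilation axioms hold. So Cohen's theorem fails under side hypotheses, and no other meaning-preserving function repairs it. We determine exactly which Hoare hypotheses have such a function in KS. Second, without side hypotheses, the closure of a term of size $n$ under a hypothesis of size $k$ can require size $\Omega(n^2k)$. Polynomial size always suffices, and the exponent $2$ is exact for terms of bounded nesting depth. Third, adding finitely many ground theorems of KA to KS can give an equational theory that is in PSPACE but becomes undecidable under one Hoare hypothesis.

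## I. Introduction

Applications of Kleene algebra [9] usually need hypotheses about the atomic programs, and the most useful of these are the Hoare formulas $a=0$. They can be eliminated by adding $\top a\top$ to both sides of the goal, where $\top$ is the star of the sum of all letters [2]. Hardin [8] showed that this still works in the presence of any finite set $G$ of equations. In KA,

$$(a=0,\ G\vdash x=y)\iff(G\vdash x+\top a\top=y+\top a\top).\tag{1}$$

Thus Hoare hypotheses tolerate side hypotheses, cost only an additive term, and never destroy decidability. They are among the easiest cases in the general theory of KA with hypotheses [5], [10].

Formula (1) depends on the annihilation axioms $x0=0=0x$, which are unsuitable for reasoning about nontermination. Cohen [3] therefore dropped them, calling the result a Kleene semiring. For each $a$ he defined a function $f$ on terms such that $a=0\vdash f(x)=x$. He stated that $a=0,F\vdash E$ is equivalent to $f(F)\vdash f(E)$ for all side hypotheses $F$. His $f$ can be exponentially long, since $f(x^*)$ is at least four times as long as $f(x)$.

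In this paper, we ask which of the three virtues of (1) can be kept without annihilation. In general, none can.

Our main result is that annihilation is *necessary* for elimination under side hypotheses, in the sense of [3]. This applies to KS, to KS with either one of the two annihilation axioms, and to every other weakening of them by universal axioms. In particular, the equivalence stated in [3] is false. The gap is in the congruence rules. They are verified there using the fact that taking prefixes preserves provable equality, and this fact does not extend to proofs from hypotheses. The case $F=\emptyset$, which is the one needed to decide the Hoare theory of KS, is correct.

For that case, we replace the exponential function by a polynomial one, and prove a lower bound that is cubic in the combined size of the term and the hypothesis. Finally, we give an algebra between KS and KA in which no computable method eliminates Hoare hypotheses, even for $F=\emptyset$.

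### A. Notation

Terms are built from a finite set $\Sigma$ of letters and from $0$ and $1$, using $+$, product (juxtaposition) and $^*$. A *constant* is a letter, $0$ or $1$. The *size* $|x|$ of a term is the number of occurrences of constants in it. Its *nesting depth* is the depth of its syntax tree when sums and products may have any number of operands.

We write $H\vdash E$ if the equation $E$ follows from $H$ in the algebra under discussion, which is KS unless we say otherwise. Equivalently, $E$ holds in every model, under every interpretation of the letters that satisfies $H$. Functions on terms act on both sides of equations, and $x\le y$ abbreviates $x+y=y$.

Strings are taken over $\Sigma\cup\{0\}$, and $\varepsilon$ is the empty string. The language $L(x)$ of a term treats $0$ as an ordinary symbol, so it is never empty.

**Whenever a hypothesis $a=0$ is under discussion, we assume that $\Sigma$ has at least four letters that do not occur in $a$.** We call these letters *fresh*.

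## II. Hypothesis Elimination

An *elimination function* for $a=0$ is a function $f$ from terms to terms that meets the two obligations set in [3]. For all terms $x$, equations $E$, and finite sets $F$ of equations,

$$a=0\ \vdash\ f(x)=x,\tag{2}$$

$$(a=0,\ F\vdash E)\ \Rightarrow\ (f(F)\vdash f(E)).\tag{3}$$

The converse of (3) follows from (2). We do not require $f$ to be computable.

A letter $c$ is *dead* if the one-letter string $c$ is in $L(a)$. A string is *live* if it contains neither $0$ nor a dead letter. We call $a$ *proper* if $L(a)$ contains a live string and does not contain $\varepsilon$. For proper $a$, let $\ell$ be the least length of a live string of $L(a)$, so that $\ell\ge2$.

For example, any product of two or more letters is proper. If $a$ is not proper, then in KA the formula $a=0$ says only that $1=0$, or that the dead letters are $0$.

**Theorem 1.** *Let $T$ consist of KS and any universally quantified Horn axioms that hold for the binary relations on every finite set. If $a=0$ has an elimination function in $T$ for some proper $a$, then $T$ proves both annihilation axioms.*

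When the extra axioms are equations, the converse holds too. Take $f(x)=x+\top a\top$, and apply (1) with $G$ consisting of $f(F)$ and the axiom instances used.

Without side hypotheses, we use the following notion, modelled on the reductions of [10]. A *reduction* for $a=0$ is a function satisfying (2), the case $F=\emptyset$ of (3), and

$$\vdash x\le f(x)\qquad\text{for every $x$ without dead letters.}\tag{4}$$

Condition (4) says that $f$ works by closing a term under the hypothesis, as the functions of [2] and [3] do. A size lower bound needs some such condition, since otherwise $f$ could simply select a shortest term from each equivalence class.

**Theorem 2.** *In KS, $a=0$ has an elimination function iff $a$ is not proper. In that case the function can be chosen to be a reduction, with $|f(x)|=O(|x|)$ for fixed $a$.*

**Theorem 3.** *In KS:*

*(a) Let $a$ be proper. For each $n\ge 1$ there is a star-free term $x_n$, of size $8(n+1)$ and nesting depth $3$, such that every reduction for $a=0$ has $|f(x_n)|\ge \ell n^2/6$.*

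*(b) Every $a=0$ has a reduction with $|f(x)|=O(|x|^3|m|)$, and with $|f(x)|=O(|x|^2|m|)$ on terms of any fixed nesting depth. Here $m$ is a term of size $O(|a|^3)$. For $a=c^k$, with $c$ a letter, it can be taken of size $O(k)$.*

So for $c^k=0$ with $k\ge2$, on terms of size $n$ and any fixed nesting depth at least $3$, the optimal worst-case size is $\Theta(n^2k)$.

**Theorem 4.** *There are a finite set $G$ of ground inequalities, each a theorem of KA, and a letter $b$, such that in KS the relation $G\vdash x=y$ is in PSPACE, while $b=0,G\vdash x=y$ is undecidable.*

We leave two questions open. For unbounded nesting depth, we only place the exponent of $n$ between $2$ and $3$. Also, Theorems 1 and 2 say nothing about encodings that give up (2).

## III. Kleene Semirings

In a Kleene semiring, $+$ is associative, commutative and idempotent with unit $0$. Product is associative with unit $1$, and distributes over $+$ on both sides. Star satisfies

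$$x^*=1+x+x^*x^*,\qquad xy\le x\Rightarrow xy^*=x,\qquad xy\le y\Rightarrow x^*y=y.$$

Note that $00=0$ and $0^*=1$.

### A. Languages

Adjoining to a Kleene semiring a new least element that annihilates (and whose star is $1$) gives a Kleene algebra, in which the old $0$ is an ordinary element. Kozen's theorem [9] says that every inclusion between regular expressions holds in all Kleene algebras. Hence

$$L(x)\subseteq L(y)\ \Rightarrow\ (\vdash x\le y).\tag{5}$$

The next two facts are standard for KA; see [10, Prop. 3.7] and [5].

**(6)** *Take an automaton for $L(x)$ in which every state can reach a final state. Add finitely many edges $i\to j$, each labelled by a term $u$ such that $H\vdash u\le v$ for the label $v$ of some original path from $i$ to $j$. If the new automaton accepts $L(y)$, then $H\vdash y=x$.*

*Proof.* Let $x_i$ be a term for the language originally accepted from $i$. By (5), $H\vdash ux_j\le x_i$ for every edge $i\to j$ with label $u$, old or new. Also $1\le x_i$ for final $i$. Matrices over a Kleene algebra form a Kleene algebra [9], so star induction for the transition matrix gives $y\le x$. The reverse inequality follows from (5). □

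**(7)** *Let $\preceq$ be a preorder on strings that is compatible with concatenation and has $0\preceq v$ for all $v$. The nonempty downward closed languages form a Kleene semiring. If each letter $c$ denotes ${\downarrow}\{c\}$, then each term $x$ denotes ${\downarrow}L(x)$.*

*Proof.* Use the language operations followed by downward closure. Downward closure is then a homomorphism from the nonempty languages, and ${\downarrow}\{0\}$ is the least element. The induction axioms hold because they hold for languages. □

### B. Closure under $a=0$

The ordered string model and the formula for $m$ in this subsection are Cohen's [3]. We include short proofs so that nothing below depends on his theorem.

For constants $c$ and terms $x,y$, define

$$p(c)=1+c,\quad p(x+y)=p(x)+p(y),\quad p(xy)=p(x)+x\,p(y),\quad p(x^*)=x^*p(x),$$

and define $s$ by the mirror-image rules. Then $p(x)$, $s(x)$ and $p(s(x))$ denote the prefixes, suffixes and substrings of $L(x)$.

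On a binary syntax tree of depth $\delta\ge 1$, each of $p$ and $s$ multiplies the size by $O(\delta)$ and gives depth $O(\delta)$. So all three terms have size $O(|x|\delta^2)$. This is $O(|x|^3)$ once repeated stars have been collapsed.

Put

$$\hat a=a+0,\qquad P=p(\hat a),\qquad S=s(\hat a),\qquad I=p(s(\hat a)),$$

$$l=P^*\hat aS^*,\qquad m=l(Il)^*,\qquad M=L(m).$$

**(8)** $a=0\vdash m=0$.

*Proof.* In an automaton for $\hat a$, add a $0$-edge from each state to every state reachable from it, including itself. By (6) and (5), $\vdash P0+0S+0I0\le\hat a$. Under $a=0$, star induction now gives $P^*0=0=0S^*$. Hence $l=0$ and $m=0(I0)^*=0$. □

Write $u\preceq v$ if $u$ arises from $v$ by repeatedly replacing a possibly empty substring with a string of $L(\hat a)$. For this preorder, the model (7) satisfies $a=0$.

**(9)** *The language ${\downarrow}L(x)$ consists of the strings obtained from a string of $L(x)$ by replacing any number of non-overlapping, possibly empty substrings with strings of $M$. Moreover, ${\downarrow}\{0\}=M$.*

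*Proof.* By (7) and (8), $M\subseteq{\downarrow}\{0\}$, so these strings lie in ${\downarrow}L(x)$. We show that they form a downward closed set.

A prefix of a string of $l$ is a string of $P^*+lI$. So prefixes of strings of $m$ belong to $(lI)^*P^*$, and dually suffixes belong to $S^*(Il)^*$. A further replacement may cut into an inserted string at either end. The remaining prefix, the new string, and the remaining suffix then form a string of $(lI)^*P^*\hat aS^*(Il)^*$, whose language is $M$. This proves the first claim. The second follows because $0\in M$ and $MM\subseteq M$. □

**(10)** *If $L(f(x))={\downarrow}L(x)$ for every $x$, then $f$ is a reduction.*

*Proof.* By (9), an automaton for ${\downarrow}L(x)$ arises from one for $L(x)$ by adding an $m$-edge from each state to every state reachable from it. So (6) and (8) give (2). If $a=0\vdash x=y$, then ${\downarrow}L(x)={\downarrow}L(y)$ by (7), so $\vdash f(x)=f(y)$ by (5). Finally, (4) follows from (5). □

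## IV. Eliminating $a=0$ with Side Hypotheses

### A. Annihilation is necessary

We prove Theorem 1. Let $a$ be proper, and suppose that $T$ does not prove $x0=0$. (The argument for $0x=0$ is the mirror image.) Then $T$ has a model $K$ with an element $t$ such that $t0\ne0$. Let $f$ be any function satisfying (2) in $T$. We refute (3).

Let $w=cv$ be a live string of $L(a)$ of length $\ell$, where $c$ is a letter. Let $d,e,g$ be fresh letters, and put

$$F=\{\,g=c,\ \ e=dc+c\,\},\qquad E=(dgv+e0=e0).$$

Then $a=0,F\vdash E$:

$$\begin{array}{lll}
dgv&=&\{g=c\}\\
dw&\le&\{w\le a=0\}\\
d0&\le&\{0\le c0\}\\
dc0&\le&\{dc\le e\}\\
e0.
\end{array}$$

Call a string *irreducible* if it does not contain $0$ and has no substring in $L(a)$. By the choice of $w$, the strings $c$, $g$, $e$, $dc$ and $dgv$ are irreducible. We need two facts about $f$.

**(11)** *An irreducible string $u$ is in $L(f(x))$ iff it is in $L(x)$.*

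*Proof.* Interpret the letters as relations on the states of a single path labelled $u$. Then $a$ denotes the empty relation, so by (2), $f(x)$ and $x$ denote the same relation. A term relates the first state to the last iff its language contains $u$. □

**(12)** *If $x$ is $c$, $g$ or $e0$, then $dw\notin L(f(x))$.*

*Proof.* In $K$, interpret $d$ as $t$ and every other letter as $0$. A term without $d$ has value $1$ if its language contains $\varepsilon$, and value $0$ otherwise. So $a=0$ holds, and $f(x)=x=0$ by (2). But $dw=t0\ne0$. Hence $dw\le f(x)$ is not provable, and (5) gives the claim. □

We now build a relational model of $f(F)$ that violates $f(E)$. Its states are $-1,0,\dots,\ell$.

- For $1\le i\le\ell$, the $i$th letter of $w$ contains the edge $(i-1,i)$.
- The letter $c$ also contains the shortcut $(0,\ell)$.
- The letter $d$ is the single edge $(-1,0)$.
- The letters $g$ and $e$ denote the same relations as $c$ and $dc+c$.

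There are no other edges. Thus $w$ denotes $\{(0,\ell)\}$ and $dw$ denotes $\{(-1,\ell)\}$.

A string of $L(a)$ that labels a path is live and contains no fresh letter. It therefore makes at least $\ell$ strictly increasing steps within $0,\dots,\ell$. So it is $w$, read from $0$ to $\ell$. No edge leaves $\ell$, only $d$ enters $0$, and no edge enters $-1$. Hence $w$ and $dw$ are the only path labels that are not irreducible.

By (11), $f(x)$ therefore denotes the union of the relations of the irreducible strings of $x$, together possibly with $(0,\ell)$ and $(-1,\ell)$. For the three terms in (12), the second pair is not added. We conclude:

- $f(c)$ and $f(g)$ both denote $c$, because $c$ already contains $(0,\ell)$.
- $f(e)$ and $f(dc+c)$ both denote $dc+c$, which already contains both pairs.
- $f(dgv+e0)$ contains $dgv$, and so contains $(-1,\ell)$.
- $f(e0)$ is contained in $\{(0,\ell)\}$.

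So $f(F)$ holds and $f(E)$ fails. Since $T$ is sound for this model, (3) is false. □

Cohen's function satisfies (2). When $a$ is a product of two letters, a model with four states thus refutes the equivalence stated in [3].

### B. The remaining hypotheses

We prove Theorem 2. KS does not prove annihilation, as the model (7) shows, so Theorem 1 handles proper $a$.

Suppose that $a$ is not proper. Let $a'$ be $a$ with every dead letter replaced by $0$. Then $a=0$ is equivalent to $a'=0$ together with $c=0$ for all dead $c$. Either $\varepsilon\in L(a')$, or every string of $L(a')$ contains $0$. Take $m$, $M$ and $\downarrow$ with respect to $a'$.

**(13)** $\vdash mm=m$.

*Proof.* We have $MM\subseteq M$, with equality if $\varepsilon\in M$. Otherwise every string of $M$ contains $0$. Let $m'$ be $m$ with each $0$ replaced by $00$, so that $\vdash m=m'$. A string of $m'$ has the form $u00v$. Since $M$ is downward closed, it contains $u00v$, and hence also $u0$ and $0v$. So $\vdash m'\le mm$ by (5). □

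Put $j=1+m$, so that $jj=j$ and $jm=mj=m$. Define

$$f(0)=m,\qquad f(1)=j,\qquad f(c)=\begin{cases}m&\text{for dead letters }c,\\ j(c+m)j&\text{for other letters }c,\end{cases}$$

$$f(x+y)=f(x)+f(y),\qquad f(xy)=f(x)f(y),\qquad f(x^*)=j\,f(x)^*.$$

This function has linear size and satisfies (4). It satisfies (2) by (8).

For (3), take any Kleene semiring $K$ with an interpretation of the letters, and let

$$K'=\{\,y\in K:\ m\le y=jyj\,\}.$$

By (13), $K'$ is closed under sum, product, and the operation $y\mapsto jy^*=j+yy^*$. It is a Kleene semiring with this star, zero $m$ and unit $j$. The star axioms reduce to those of $K$, because $j$ is a unit on $K'$.

Interpret each letter $c$ in $K'$ as $f(c)$. The value of $x$ in $K'$ is then the value of $f(x)$ in $K$. By induction, $L(f(x))\subseteq{\downarrow}L(x)$ for all $x$ without dead letters. Hence $L(f(a))=L(f(a'))\subseteq M$, and $K'$ satisfies $a=0$.

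Now suppose $a=0,F\vdash E$. If $K$ satisfies $f(F)$, then $K'$ satisfies $F$ and therefore $E$. So $K$ satisfies $f(E)$. □

## V. The Size of $f$

For proper $a$, formula (13) is unavailable. A single string of $M$ can replace material on both sides of a product, and the two factors must agree on whether it does. We force this agreement at $n$ places.

### A. The lower bound

We prove Theorem 3(a). Take fresh letters $g_{00},g_{01},g_{10},g_{11}$, which we call *markers*, and put

$$x_n=(g_{00}+g_{01}0+0g_{10}+0g_{11}0)^{n+1}.$$

Let $f$ be a reduction.

**(14)** *$L(f(x_n))$ and ${\downarrow}L(x_n)$ have the same live strings.*

*Proof.* By (2) and (7), $L(f(x_n))\subseteq{\downarrow}L(x_n)$. Conversely, let $u\in{\downarrow}L(x_n)$ be live. Then $a=0\vdash u+x_n=x_n$, so by (4) and (3), $\vdash u\le f(u+x_n)=f(x_n)$. In the relational model given by a path labelled $u$, this says that $u\in L(f(x_n))$. □

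Replace $0$ and the dead letters in $f(x_n)$ by the empty language, and simplify. This gives an ordinary regular expression for the live strings of ${\downarrow}L(x_n)$, all of whose subexpressions have nonempty languages. We prune it with a weighted form of the envelope technique (see [4]).

**(15)** *Give the letters integer weights. If the weights of the strings of such an expression are bounded below, then its strings of least weight have an expression with no more occurrences of letters.*

*Proof.* Weights are bounded below in every subexpression, so we can use induction. In a sum, keep the operands that attain the minimum. In a product, prune both factors. The body of a star has nonnegative minimum. Keep the star of the pruned body if that minimum is zero, and replace the star by $1$ otherwise. □

First give each marker weight $-1$ and all other letters weight $0$. By (9), the strings that remain are

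$$v_0\,g_{\sigma_0\tau_1}\,v_1\,g_{\sigma_1\tau_2}\cdots v_n\,g_{\sigma_n\tau_{n+1}}\,v_{n+1}.$$

Here we set $\tau_0=\sigma_{n+1}=0$. Each $v_i$ is a live string of $M$ or is empty, and it may be empty only if $\tau_i=\sigma_i=0$. The least length of a live string of $M$ is $\ell$.

Next give $g_{\sigma\tau}$ weight $-\ell(\sigma+\tau)$ and all other letters weight $2$. The displayed string has weight

$$\sum_i\bigl(2\,\mathrm{length}(v_i)-\ell(\tau_i+\sigma_i)\bigr).$$

Every summand is nonnegative. It is zero exactly when $\tau_i=\sigma_i$ and $v_i$ has length $\ell\sigma_i$. Apply (15) again, and rename every letter other than a marker to $h$. We obtain an expression, with at most $|f(x_n)|$ occurrences of letters, for

$$Q=\{\,g_{0\sigma_1}h^{\ell\sigma_1}g_{\sigma_1\sigma_2}h^{\ell\sigma_2}\cdots h^{\ell\sigma_n}g_{\sigma_n0}\ :\ \sigma\in\{0,1\}^n\,\}.$$

This language is a relative of the parity language, for which Ellul et al. [6] derived a quadratic bound from Khrapchenko's theorem. To get the extra factor $\ell$, we count the occurrences of $h$ directly.

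**(16)** *Every expression for $Q$ has at least $\ell n^2/6$ occurrences of $h$.*

*Proof.* Since $Q$ is finite, we may assume that there are no stars and no subexpressions with empty language. Call the space between the $i$th and $(i+1)$st markers *gap* $i$, and call $\sigma_i$ its *bit*.

Every string of $Q$ has $n+1$ markers. So a subexpression $Y$ produces the same number of markers in every parse, and has the same number of markers to its left. Thus each occurrence of $h$ belongs to a fixed gap. Likewise $Y$ has a fixed set of *inner* gaps, namely those between two of its own markers. Let $N(Y)$ be the number of occurrences of $h$ in $Y$ that belong to inner gaps of $Y$.

Choose $\sigma\in\{0,1\}^n$ uniformly at random. Let $r_Y$ be the number of inner gaps $i$ of $Y$ with $\sigma_i=1$. Let $\chi_Y$ be $1$ if some string of $Y$ has bit $\sigma_i$ in every inner gap $i$, and $0$ otherwise. Put

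$$\varphi(r)=r(r+2),\qquad \mu(Y)=\mathbb E[\chi_Y\,\varphi(r_Y)].$$

We show by induction on $Y$ that $\mu(Y)\le 3N(Y)/(2\ell)$.

*$Y$ has no inner gap.* Then $\mu(Y)=0$. This covers the constants.

*$Y=Y_1+Y_2$.* All three have the same inner gaps, and $\chi_Y\le\chi_{Y_1}+\chi_{Y_2}$.

*$Y=Y_1Y_2$, and one factor has no marker.* Then $Y$ has the same $\mu$ and $N$ as the other factor.

*$Y=Y_1Y_2$, and both factors have markers.* Let them meet in gap $i$. The last marker of any string of $Y_1$ must agree with the first marker of any string of $Y_2$ on the bit of this gap. So that bit is a constant $\beta$. As there are no stars,

$$N(Y)\ge N(Y_1)+N(Y_2)+\ell\beta.$$

If $\chi_Y=1$, then $\chi_{Y_1}=\chi_{Y_2}=1$ and $\sigma_i=\beta$. For $r,r'\ge0$ we have

$$\varphi(r+r'+\beta)\le2\varphi(r)+2\varphi(r')+3\beta.$$

This follows from $(u+u')^2\le2u^2+2u'^2$, taking $(u,u')=(r+\beta,r'+\beta)$. The event $\sigma_i=\beta$ has probability $1/2$ and is independent of the bits in the inner gaps of $Y_1$ and $Y_2$. Therefore

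$$\mu(Y)\le\mu(Y_1)+\mu(Y_2)+3\beta/2,$$

which completes the induction.

For the whole expression, $\chi=1$ and $\mu\ge(\mathbb E\,r)^2=n^2/4$. Hence $N\ge\ell n^2/6$. □

This proves Theorem 3(a).

### B. The upper bounds

We prove Theorem 3(b). By (10), it suffices to find small terms for ${\downarrow}L(x)$. Section III gives $|m|=O(|a|^3)$. For $a=c^k$, the same language $M$ is denoted by $(c+0)^*(c^k+0)(c+0)^*$.

Consider a transducer with two states. In state 1 it copies input symbols, and in state 2 it discards them. Without reading, it may pass from 1 to 2 while writing a new symbol $\#$, or from 2 to 1 while writing nothing.

Let $\Psi(x)$ be the $2\times2$ matrix whose $(i,j)$ entry is the set of outputs of runs from $i$ to $j$ on strings of $L(x)$. By (9), substituting $m$ for $\#$ in $\Psi(x)_{11}$ gives ${\downarrow}L(x)$. So it suffices to bound the size of terms for the entries of $\Psi(x)$. We have

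$$\Psi(x+y)=\Psi(x)+\Psi(y),\qquad\Psi(xy)=\Psi(x)\Psi(y).$$

An entry of a matrix product uses two entries of each factor.

Call constants and starred terms *atoms*. The entries for a constant have bounded size. If $y$ is starred, then $L(y)$ is closed under concatenation. Any prefix, sequence of substrings, and suffix of $L(y)$ therefore occur in that order in a single string of $L(y)$. Hence, with $Z=(p(s(y))\,\#)^*$,

$$\Psi(y)=\begin{pmatrix}y+p(y)\,\#\,Z\,s(y)&\ p(y)\,\#\,Z\\ Z\,s(y)&Z\end{pmatrix}.$$

So there is a constant $C$ such that the entries for every atom $y$ have size at most $C|y|^3$.

**(17)** *For fixed nesting depth, the entries of $\Psi(x)$ have terms of size $O(|x|^2)$.*

*Proof.* Use induction on the nesting depth. In an atom $y$, balanced bracketing gives binary depth $O(\log(|y|+1))$. Its entries then have size $O(|y|\log^2(|y|+1))$, which is $O(|y|^2)$. Sums are immediate.

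Consider a product of factors of sizes $n_i$, with total size $n$. By the Gilbert–Moore bound for alphabetic trees [7], it can be bracketed so that factor $i$ has depth at most $\log_2(n/n_i)+2$. An entry of the product then uses at most $4n/n_i$ entries of factor $i$. Its size is $\sum_i(4n/n_i)\,O(n_i^2)=O(n^2)$. □

**(18)** *For every $x$, the entries of $\Psi(x)$ have terms of size at most $9C|x|^3$.*

*Proof.* We use induction on $n=|x|$, rebalancing in the manner of Brent [1]. View $x$ as built from its maximal atoms by binary sums and products. For a subterm $y$ of this formula, distributivity gives

$$L(x)=L(UyV+W).$$

Here $U$ and $V$ collect the left and right factors of the products above $y$. The term $W$ is $x$ with $y$ replaced by the empty language and then simplified. Any of $U,V,W$ may be absent. If $\alpha$ constants lie to the left of $y$ and $\beta$ to its right, then $|U|\le\alpha$, $|V|\le\beta$ and $|W|\le\alpha+\beta$.

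Say that an operator has *position* $\theta$ if $\theta n$ constants lie to its left. Descend from the root, going right at positions below $1/3$ and left at positions above $2/3$. We stop at a subterm $y$ with $\alpha,\beta<n/3$. In each of three cases, we bound the size of an entry as a fraction of $9Cn^3$.

*$y$ is an atom.* Bracket as $(Uy)V+W$. The fraction is at most

$$\tfrac4{27}+\tfrac49+\tfrac2{27}+\tfrac8{27}=\tfrac{26}{27}.$$

*$y=y_1y_2$, at position $\theta\in[1/3,2/3]$.* Bracket as $(Uy_1)(y_2V)+W$. The fraction is at most

$$2\theta^3+2(1-\theta)^3+\tfrac8{27}\le\tfrac{26}{27}.$$

*$y=y_1+y_2$.* By symmetry, assume that its position is $\theta\in[1/3,1/2]$. Decompose around $y_2$ instead, as $U(y_2V)+W'$, where $|W'|\le(\theta+1/3)n$. The fraction is at most

$$\tfrac2{27}+2(1-\theta)^3+(\theta+\tfrac13)^3\le\tfrac{26}{27}.$$

In the last two cases the bound is convex in $\theta$, so it is enough to check the endpoints. □

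## VI. Eliminating Multiple Hypotheses

We prove Theorem 4. The axioms will let a machine take a step only by consuming a $0$ and leaving a $b$ in its place. The hypothesis $b=0$ lets it continue.

A two-stack machine has a finite set $R$ of states and stack alphabets $\Delta$ and $\Delta'$, all pairwise disjoint. A configuration is a triple $(\lambda,q,\rho)\in\Delta^*\times R\times\Delta'^*$. A rule $(\alpha,q,\beta)\to(\alpha',q',\beta')$ takes $(\lambda\alpha,q,\beta\rho)$ to $(\lambda\alpha',q',\beta'\rho)$.

Fix a machine and a configuration $D$ such that it is undecidable whether a given configuration reaches $D$. For example, simulate a universal Turing machine that erases its tape before halting. Take two more letters $b$ and $e$. For each rule, put into $G$ the inequality

$$\alpha\,q\,0\,e\,\beta\ \le\ \alpha'\,q'\,b\,e\,\beta'.$$

Its left side contains $0$, so it is a theorem of KA.

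**(19)** *The relation $G\vdash x\le y$ is in PSPACE.*

*Proof.* Take an automaton $A$ for $L(y)$ of polynomial size, with no $\varepsilon$-edges and no useless states. For each $u\le v$ in $G$, and each pair of states joined by a $v$-path in $A$, add a $u$-path between them with new interior states. Then add a $0$-edge from each state to every state reachable from it, including itself. The result $A'$ can be built in polynomial time. If $y'$ is a term for its language, two applications of (6) give $G\vdash y'=y$.

Let $\preceq$ be the least preorder that satisfies the conditions of (7) and contains $G$. We claim that $L(y')$ is downward closed. It is clearly closed under replacing a substring by $0$.

Consider a path of $A'$ labelled by a right side $\alpha'q'be\beta'$. It uses no $0$-edge, and its $b$-edge is in $A$. Apart from $0$-edges, new edges that enter a state of $A$ have labels in $\Delta'\cup\{e\}$. New edges that leave a state of $A$ have labels in $\Delta\cup R$. Following the path in both directions from its $b$-edge, we see that it lies entirely in $A$. So the corresponding left side labels a parallel path, which proves the claim.

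By (7), $G\vdash x\le y$ implies $L(x)\subseteq{\downarrow}L(y)\subseteq L(y')$. Conversely, $L(x)\subseteq L(y')$ implies $G\vdash x\le y$ by (5). The problem thus reduces to inclusion of finite automata, which is in PSPACE. □

Encode a configuration $B=(\lambda,q,\rho)$ by the string $[B]=\lambda\,q\,0\,e\,\rho$.

**(20)** *$b=0,\ G\vdash[B]\le[D]$ iff $B$ reaches $D$.*

*Proof.* Under $b=0$ and $G$, each move from $B$ to $B'$ gives $[B]\le[B']$. This proves one direction.

For the other, add $b\preceq0$ to the generators of the preorder above, and apply (7). We obtain a sequence of strings leading from $[B]$ to $[D]$. Each step replaces a $0$ by an arbitrary string, a $b$ by $0$, or a left side of $G$ by its right side.

No step decreases the number of state letters or the number of occurrences of $e$. So every string in the sequence has exactly one of each. By induction, every such string has the form $\lambda\,q\,z\,e\,\rho$, where $(\lambda,q,\rho)$ is a configuration reachable from $B$. Indeed, steps of the first two kinds change only $z$. A step of the third kind requires $z$ to be the string $0$, and performs a move of the machine. Hence $B$ reaches $D$. □

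Theorem 4 follows from (19) and (20). In particular, no computable translation of the goal can play the role of (1) in KS.
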